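# On the Adversarial Sensitivity of Geometric Medians and $k$-Median Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far an approximate geometric median must move when an adversary perturbs every data point. The exact median is discontinuous, so stability has to be paid for in accuracy. We determine this tradeoff up to universal constants in every dimension $d\ge2$. For $n\ge\max\{4,1/\varepsilon\}$ points, consider the translation equivariant $(1+\varepsilon)$-approximate medians that tolerate $(1-\gamma)n/2$ outliers. Their smallest Lipschitz constant against normalized $\ell_p$ perturbations is
$$\Theta\big(\varepsilon^{-1/\min\{p,2\}}+\gamma^{-1/p}\big).$$
One estimator, built from a joint location-scale $M$-estimator, attains this order for all $p\in[1,\infty]$ at once. We then obtain a randomized $(1+\varepsilon)$-approximate Euclidean $k$-median clustering whose Lipschitz constant is polynomial in $k/\varepsilon$ and independent of $n$ and $d$. For $k\ge2$, randomization is necessary.

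## 1. Introduction

The geometric median is a standard way to aggregate vectors that cannot all be trusted. It has breakdown point $1/2$ (Lopuhaä and Rousseeuw, 1991). It boosts the confidence of weak estimators (Minsker, 2015), it aggregates updates in federated learning (Pillutla et al., 2022), and it is the one-center case of $k$-median clustering. Its classical guarantees concern an adversary who replaces a minority of the points. They do not control its response to an adversary who moves all of the points slightly.

Against the second adversary the median is fragile. The median of the four points $(-1,\pm b),(1,0),(1,0)$ is $(1,0)$ for every $b>0$. Moving each point by $b$ produces the mirror image, whose median is $(-1,0)$. A stable estimator can therefore minimize the sum of distances only approximately. Three questions follow: 1) How sensitive must a $(1+\varepsilon)$-approximation be? 2) Does the answer grow with the dimension? 3) What does it cost to keep the breakdown point as well?

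Durocher and Kirkpatrick (2009) formulated this tradeoff for perturbations measured by the largest displacement. The sample mean has Lipschitz constant $1$, but its approximation ratio approaches $2$ and it tolerates no outliers. Their projection median has ratio and Lipschitz constant at most $4/\pi$ in the plane. Basu et al. (2012) extended it to $\mathbb R^d$, with breakdown point $1/2$ and bounds of about $\sqrt{2d/\pi}$ on both quantities. The coordinatewise median has a dimension-free ratio (Gravin and Jia, 2025), but its Lipschitz constant can be $\sqrt d$. Al'brecht (1994) studied Lipschitz near-best approximation from finite-dimensional subspaces and found the order $1/\varepsilon$ in $L^1$, with constants that depend on the dimension. For the related minimax center, Bereg et al. (2006) proved a lower bound of order $\varepsilon^{-1/2}$. To our knowledge, no dimension-free bound was known for the median at ratios close to $1$, and the optimal dependence on $\varepsilon$ in the model of Durocher and Kirkpatrick was unknown even in the plane.

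Other work treats related notions of stability. Pittas and Pensia (2024) bound the estimation error under both kinds of corruption. Chakraborty et al. (2026) and Iverson et al. (2026) relate statistical accuracy to stability under replacement of points. For clustering, Yoshida and Ito (2022) consider the deletion of a random point, and Kovalev (2022) constructs Lipschitz maps in the Hausdorff metric with constants that depend on the number of points.

This paper answers the three questions for every $\ell_p$ budget (Theorem 4.1), and then gives a dimension-free result for clustering (Theorem 4.4). There are two main obstacles.

The first is the choice of a smoothing scale. Smoothing the objective at a fixed scale gives no finite Lipschitz constant. Estimating the scale jointly with the location, as in Proposal 2 of Huber (1964), does not even give continuity. We average the Proposal 2 scale over a short range of its tuning parameter. This average is a difference of two support functions whose gradients nearly cancel, which gives the optimal order in $\varepsilon$.

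The second is to add outlier robustness at an additive cost. We confine the estimate to a ball around a robust pilot estimate. A radius equal to $\varepsilon^{-1/2}$ times a robust scale would multiply the two terms in our bound. We design a radius in which the two effects are separated.

Section 2 sets up the model, and Section 3 analyzes the basic estimator. Section 4 gives the optimal tradeoff and the result on clustering. Section 5 contains examples, and Section 6 concludes.

## 2. Model

### 2.1 Problem Formulation

A dataset is $X=(x_1,\dots,x_n)\in(\mathbb R^d)^n$. We write $|\cdot|$ for the Euclidean norm, and
$$\|V\|_p=\Big(\frac1n\sum_i|v_i|^p\Big)^{1/p},\qquad \|V\|_\infty=\max_i|v_i|,\qquad \langle U,V\rangle=\frac1n\sum_iu_i\cdot v_i .$$
The median objective is
$$F(\theta;X)=\frac1n\sum_i|x_i-\theta|,\qquad F^*(X)=\min_\theta F(\theta;X).$$
We judge an estimator $T:(\mathbb R^d)^n\to\mathbb R^d$ by three criteria.

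- It is **$\varepsilon$-accurate** if $F(T(X);X)\le(1+\varepsilon)F^*(X)$ for all $X$.
- It **tolerates $f$ outliers** if, for each $X$, it is bounded on the datasets that differ from $X$ in at most $f$ entries. We take $0\le f<n/2$ and put $\gamma=1-2f/n$.
- Its **sensitivity** is
$$L_p(T)=\sup_{X\ne Y}\frac{|T(X)-T(Y)|}{\|X-Y\|_p}.$$

If every $X$ has a neighborhood on which $|T(Y)-T(X)|\le L\|Y-X\|_p$, then $L_p(T)\le L$, by chaining along segments. Thus $L_p$ is the worst case over datasets of the adversarial influence function of Bayraktar and Lai (2019), here with Euclidean norms on the points and on the output.

Throughout, $\Delta=Y-X$, and $C$ denotes a universal constant. For $0<\varepsilon\le1$ let
$$\Psi_p(\varepsilon,n)=\varepsilon^{-1/2}\min\{n,1/\varepsilon\}^{(1/p-1/2)_+}.$$
When $n\ge1/\varepsilon$, this equals $\varepsilon^{-1/\min\{p,2\}}$.

### 2.2 Huber's M-Estimator and Its Dual

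For $h>0$ let $H_h(r)=r^2/(2h)$ if $r\le h$, and $H_h(r)=r-h/2$ otherwise. Let $\psi_h$ be the projection onto the ball of radius $h$ about the origin. The minimizers of $\sum_iH_h(|x_i-\theta|)$ are the roots of
$$\sum_i\psi_h(x_i-\theta)=0.\tag{2.1}$$
Roots exist and lie in the convex hull of the data.

Given a root, put $u_i^h=\psi_h(x_i-\theta)/h$. This vector maximizes $v\cdot(x_i-\theta)-h|v|^2/2$ over $|v|\le1$. Hence
$$u^h=\arg\max_{v\in\mathcal U}\Big\{\langle v,X\rangle-\frac h2\|v\|_2^2\Big\},\qquad \mathcal U=\Big\{v:\|v\|_\infty\le1,\ \sum_iv_i=0\Big\}.\tag{2.2}$$
So $u^h$ is the projection of $X/h$ onto $\mathcal U$. It does not depend on the root, it is continuous in $h$, and it tends to $0$ as $h\to\infty$. Write $q(h)=\|u^h\|_2^2$. Proposal 2 chooses the scale by solving $q(h)=b$ for a fixed $b\in(0,1)$.

**Lemma 2.1.** *For $0<h\le h'$, we have $\|u^h-u^{h'}\|_2^2\le q(h)-q(h')$.*

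*Proof.* Let $h<h'$, $u=u^h$ and $u'=u^{h'}$. Optimality in (2.2) gives $\langle X-hu,u'-u\rangle\le0$ and $\langle X-h'u',u-u'\rangle\le0$. Adding these,
$$h\|u-u'\|_2^2\le(h'-h)\langle u',u-u'\rangle .$$
Thus $\langle u',u-u'\rangle\ge0$, and so $\|u\|_2^2\ge\|u'\|_2^2+\|u-u'\|_2^2$. ∎

It follows that $q$ is nonincreasing and that $u^0=\lim_{h\downarrow0}u^h$ exists. This limit is a maximizer in (2.2) for $h=0$, and the lemma extends to $h=0$.

## 3. Bounding the Sensitivity

Fix $a\in(0,1/2)$.

### 3.1 Scale

Define
$$V_b(X)=\max\{\langle v,X\rangle:v\in\mathcal U,\ \|v\|_2^2\le b\},\qquad S(X)=\frac2a\big(V_{1-a}(X)-V_{1-2a}(X)\big).$$
The next proof shows that $2\,\partial V_b/\partial b$ is a Proposal 2 scale, so $S$ is the average of these scales over $b\in[1-2a,1-a]$.

**Proposition 3.1.** *We have $q(h)\le1-a$ for all $h\ge S(X)$. If $S(X)>0$, then $q(S(X))\ge1-2a$. Moreover,*
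$$|S(X)-S(Y)|\le\min\Big\{\frac4a\|\Delta\|_1,\ \frac2{\sqrt a}\|\Delta\|_2\Big\}.$$

*Proof.* For $b\in(0,1)$ let $h_b=0$ if $q(0)\le b$. Otherwise choose $h_b>0$ with $q(h_b)=b$. In both cases $q(h_b)=\min\{q(0),b\}$. By (2.2), every $v\in\mathcal U$ with $\|v\|_2^2\le b'$ satisfies
$$\langle v,X\rangle\le\langle u^{h_b},X\rangle+\frac{h_b}2(b'-b).$$
Taking $b'=b$ shows that $u^{h_b}$ attains $V_b$. Therefore $V_{b'}\le V_b+h_b(b'-b)/2$. Applying this in both directions between $1-a$ and $1-2a$ gives
$$h_{1-a}\le S(X)\le h_{1-2a}.$$
The two claims about $q$ follow by monotonicity.

Each $V_b$ is the support function of a compact set. It is therefore Lipschitz, and at almost every $X$ its gradient with respect to $\langle\cdot,\cdot\rangle$ is the maximizer. Hence, almost everywhere,
$$\nabla S=\frac2a\big(u^{h_{1-a}}-u^{h_{1-2a}}\big).$$
As in Bayraktar and Lai (2019), the worst first-order effect of an $\ell_p$ perturbation is the dual norm of the gradient. Clearly $\|\nabla S\|_\infty\le4/a$. Since $q(h_{1-a})-q(h_{1-2a})\le a$, Lemma 2.1 gives $\|\nabla S\|_2\le2/\sqrt a$. For a Lipschitz function, these almost-everywhere bounds imply the global ones. ∎

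### 3.2 Location

**Lemma 3.2.** *Let $\theta$ and $\theta'$ solve (2.1) for $X$ and $Y$ with the same $h$. Suppose that $|x_i-\theta|\le h$ and $|y_i-\theta'|\le h$ for all $i$ in a set $I$ of size $mn>0$. Then*
$$|\theta-\theta'|\le\min\big\{\|\Delta\|_1/m,\ \|\Delta\|_2/\sqrt m\big\}.$$

*Proof.* Put $e=\theta'-\theta$ and $g_i=\psi_h(y_i-\theta')-\psi_h(x_i-\theta)$. Then $\sum_ig_i=0$. For $i\in I$ we have $g_i=\Delta_i-e$, so
$$g_i\cdot e\le|\Delta_i||e|-|e|^2\le\tfrac12|\Delta_i|^2-\tfrac12|e|^2 .$$
For any $i$, insert $\psi_h(x_i-\theta')$ in the definition of $g_i$. Since $\psi_h$ is monotone and $1$-Lipschitz, $g_i\cdot e\le|\Delta_i||e|$. Averaging over $i$ gives $m|e|^2\le\|\Delta\|_1|e|$.

A projection is also firmly nonexpansive, so $g_i\cdot(\Delta_i-e)\ge|g_i|^2$. This yields $g_i\cdot e\le|\Delta_i|^2/4$ for every $i$. Using this outside $I$ and averaging gives $m|e|^2\le\|\Delta\|_2^2$. ∎

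**Theorem 3.3.** *For $h>S(X)$, equation (2.1) has a unique root $\theta(X,h)$. The limit*
$$T_a(X)=\lim_{\tau\downarrow0}\theta(X,S(X)+\tau)$$
*exists. For all $n$ and $d$, the estimator $T_a$ is $\frac a{1-2a}$-accurate and satisfies*
$$L_1(T_a)\le5/a,\qquad L_2(T_a)\le3/\sqrt a .$$

*Proof.* Let $h>S(X)$ and let $\theta$ be a root. Put $I=\{i:|x_i-\theta|<h\}$ and $m=|I|/n$. Outside $I$ we have $|u^h_i|=1$, so $m\ge1-q(h)\ge a$. The Huber objective is thus strictly convex near $\theta$, and the root is unique. Roots are locally bounded and a limit of roots is a root, so $\theta(X,h)$ is continuous on the open set $\{h>S(X)\}$.

*Dependence on $h$.* Take $h'<h$ close to $h$. Define $y_i=\theta+(h'/h)(x_i-\theta)$ for $i\in I$, and $y_i=x_i$ otherwise. Then $\psi_{h'}(y_i-\theta)=(h'/h)\psi_h(x_i-\theta)$ for all $i$, so $\theta$ is a root for $(Y,h')$. Also $\|Y-X\|_1\le m(h-h')$. By continuity, Lemma 3.2 applies at scale $h'$ with the set $I$, and gives
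$$|\theta(X,h')-\theta(X,h)|\le h-h'.$$
A continuous function with this one-sided local bound at every point is $1$-Lipschitz. In particular, the limit defining $T_a$ exists.

*Dependence on $X$.* Fix $\tau>0$ and let $h=S(X)+\tau$. For $Y$ near $X$, we have $h>S(Y)$, and Lemma 3.2 applies with the set $I$. Therefore
$$|\theta(Y,S(Y)+\tau)-\theta(X,h)|\le|S(Y)-S(X)|+\min\{\|\Delta\|_1/a,\ \|\Delta\|_2/\sqrt a\}.$$
With Proposition 3.1, this gives the stated constants for $X\mapsto\theta(X,S(X)+\tau)$ near every $X$, hence globally. They persist as $\tau\downarrow0$.

*Accuracy.* If $S(X)=0$, then $T_a(X)$ is an exact median, because $|H_\tau(r)-r|\le\tau/2$. Otherwise $\theta=T_a(X)$ is a root at $h=S(X)$. Put $r_i=|x_i-\theta|$ and $t_i=|u_i^h|=\min\{r_i/h,1\}$. Since $u^h\in\mathcal U$,
$$F^*(X)\ge\langle u^h,X\rangle=\frac1n\sum_ir_it_i\ge hq(h)\ge h(1-2a).$$
On the other hand,
$$F(\theta;X)-\langle u^h,X\rangle=\frac hn\sum_it_i(1-t_i)\le\frac h2\big(1-q(h)\big)\le ha .$$
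Thus $F(\theta;X)\le\big(1+\frac a{1-2a}\big)F^*(X)$. ∎

With $a=\varepsilon/(1+2\varepsilon)$, we obtain an $\varepsilon$-accurate estimator with $L_p\le3\sqrt{2+1/\varepsilon}$ for all $p\ge2$. By construction, $T_a$ is symmetric in the data and equivariant under similarities of $\mathbb R^d$.

To cover every $p$, define the norm
$$\mathcal N(V)=\min_{V=V'+V''}\big\{a^{-1}\|V'\|_1+a^{-1/2}\|V''\|_2\big\}.$$
Applying the two parts of a perturbation one after the other gives
$$|T_a(X)-T_a(Y)|\le5\,\mathcal N(\Delta).\tag{3.1}$$
We also have
$$a^{-1/2}\|V\|_1\le\mathcal N(V)\le2\Psi_p(a,n)\|V\|_p.\tag{3.2}$$
The first inequality follows from $\|\cdot\|_1\le\|\cdot\|_2$ and $a\le1$. For the second, the choice $V'=0$ gives $\mathcal N(V)\le a^{-1/2}n^{(1/p-1/2)_+}\|V\|_p$. When $p\le2$, we may instead let $V'$ consist of the entries longer than $t=a^{-1/p}\|V\|_p$. Then $\|V'\|_1\le at$ and $\|V''\|_2^2\le at^2$, so $\mathcal N(V)\le2t$.

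## 4. Optimal Sensitivity vs Accuracy vs Outlier Robustness Tradeoff

### 4.1 One Center

Let $L_p^*$ be the infimum of $L_p(T)$ over translation equivariant estimators that are $\varepsilon$-accurate and tolerate $f$ outliers.

**Theorem 4.1.** *Let $d\ge2$, $n\ge4$, $0<\varepsilon\le1$, $0\le f<n/2$ and $1\le p\le\infty$. Suppose that $n$ is even or $n\ge1/\varepsilon$. Then*
$$C^{-1}\big(\Psi_p(\varepsilon,n)+\gamma^{-1/p}\big)\le L_p^*\le C\big(\Psi_p(\varepsilon,n)+\gamma^{-1/p}\big).$$

The theorem follows from the next two propositions.

**Proposition 4.2.** *Under the hypotheses of Theorem 4.1:*

1. *Every $\varepsilon$-accurate $T$ has $L_p(T)\ge\Psi_p(\varepsilon,n)/91$.*
2. *Every translation equivariant $T$ that tolerates $f$ outliers has $L_p(T)\ge\gamma^{-1/p}$.*

*Proof.* (1) Accuracy forces $T(x,\dots,x)=x$, so $L_p(T)\ge1$. Since $\Psi_p(\varepsilon,n)\le1/\varepsilon$, we may assume $\varepsilon\le1/91$. Then $13n\varepsilon\le n/7\le\lfloor n/4\rfloor$. Choose an integer $j$ with $13n\varepsilon\le j\le\lfloor n/4\rfloor$, and put
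$$\mu=2j/n\le1/2,\qquad b=\sqrt{26\varepsilon/\mu}\le1 .$$
Start with $N=\lfloor n/2\rfloor$ points at each of $\pm e_1$. If $n$ is odd, put the last point at the origin. Form $X$ by moving $j$ of the left points by $be_2$ and another $j$ by $-be_2$. Form $Y$ by doing this to the right points instead. Then $\|X-Y\|_p=b(2\mu)^{1/p}$.

Let $g(r)=\sqrt{r^2+b^2}-r$, which is decreasing. Let $\theta$ have first coordinate $t$. Its distances to $\pm e_1$ sum to at least $2$. Its distances to $-e_1\pm be_2$ sum to at least $2\sqrt{(1+t)^2+b^2}$, and its distance to $e_1$ is at least $1-t$. Pairing left points with right points gives
$$nF(\theta;X)\ge2N+2j\,g(1+t),\qquad nF(e_1;X)=n+2j\,g(2).$$
We have $g(4/3)\ge b^2/3$, $g(2)\le b^2/4$ and $(n-2N)/n\le\varepsilon$. Hence $F^*(X)\le9/8$, and for $t\le1/3$,
$$F(\theta;X)-F^*(X)\ge\frac{\mu b^2}{12}-\varepsilon=\frac76\varepsilon>\varepsilon F^*(X).$$
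So the first coordinate of $T(X)$ exceeds $1/3$. By symmetry, that of $T(Y)$ is below $-1/3$. Therefore
$$L_p(T)\ge\frac{2/3}{b(2\mu)^{1/p}}\ge\frac{\mu^{1/2-1/p}}{3\sqrt{26\varepsilon}} .$$
For $p\ge2$ take $j=\lfloor n/4\rfloor$, so that $\mu\ge2/7$. For $p<2$ take $j=\lceil13n\varepsilon\rceil$, so that $\mu\le28\max\{\varepsilon,1/n\}$. Each choice gives the claim.

(2) Let $X$ have its first $f$ entries equal to $Re_1$, and let $Y$ have its first $n-f$ entries equal to $Re_1$. All other entries are zero. Both $X$ and the translate $Y-Re_1$ differ from the zero dataset in $f$ entries. Hence $T(X)$ and $T(Y)-Re_1$ stay bounded as $R\to\infty$, while $\|X-Y\|_p=R\gamma^{1/p}$. ∎

Part 1 also covers randomized estimators, with accuracy measured in expectation and outputs compared in the Wasserstein-1 distance. Indeed, $X\mapsto\mathbb E\,T(X)$ inherits both guarantees by convexity.

**Proposition 4.3.** *For all $n$, $d$, $0<\varepsilon\le1$ and $0\le f<n/2$, there is a symmetric, similarity equivariant estimator $\widehat T$ that is $\varepsilon$-accurate, tolerates $f$ outliers, and satisfies*
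$$L_p(\widehat T)\le C\big(\Psi_p(\varepsilon,n)+\gamma^{-1/p}\big)\quad\text{for all }p\in[1,\infty].$$
*If some $n-f$ points lie in a ball of radius $M$, then $\widehat T$ lies within $CM/\sqrt\varepsilon$ of its center.*

The proof is in Appendix A.

In the model of Durocher and Kirkpatrick, which is $p=\infty$, the optimal sensitivity is thus $\Theta(\varepsilon^{-1/2})$ in every dimension $d\ge2$. Requiring the largest possible breakdown point changes it by only a constant factor.

### 4.2 Several Centers

A $k$-clustering of $X$ is a vector $\mathbf c=(c_1,\dots,c_n)\in(\mathbb R^d)^n$ with at most $k$ distinct entries, where $c_i$ is the center assigned to $x_i$. Its cost is $\|\mathbf c-X\|_1$, and $\Lambda(X)$ denotes the least cost. Following Kumabe and Yoshida (2023), we compare random outputs by the earth mover's distance
$$\mathsf W(\mathbf c,\mathbf c')=\inf_{\text{couplings}}\mathbb E\|\mathbf c-\mathbf c'\|_1 .$$
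This charges both for moving centers and for reassigning points.

**Theorem 4.4.** *Let $0<\varepsilon\le1$.*

1. *For all $k,n,d$ there is a randomized $k$-clustering $\mathbf c(X)$ that has cost at most $(1+\varepsilon)\Lambda(X)$ almost surely and satisfies*
$$\mathsf W(\mathbf c(X),\mathbf c(Y))\le Ck^5\varepsilon^{-8}\log(2k/\varepsilon)\,\|X-Y\|_1 .$$
2. *If $k\ge2$ and $n\ge2k+1$, no continuous deterministic $k$-clustering has this cost guarantee.*

*Proof.* Part 1 is proved in Appendix B. For part 2, place $n-1$ points at the locations $e_1,2e_1,\dots,ke_1$, with at least two at each. Move the last point from $e_1$ to $2e_1$. Along this path $n\Lambda\le1/2$, so the total distance to the assigned centers is at most $1$.

With fewer than $k$ centers, two locations would share a nearest center, and the total distance would be at least $2$. So the output always has exactly $k$ distinct entries. By continuity, the induced partition of the indices is locally constant, hence constant. But at both ends $\Lambda=0$, so the output equals the input, and these two partitions differ. ∎

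## 5. Examples

**Example 5.1 (Fixed smoothing).** A root of (2.1) with fixed $h$ is the smoothed median used by Pillutla et al. (2022). Call it $T$. The map $X\mapsto T(RX)/R$ has the same sensitivity as $T$ and additive error at most $h/(2R)$. For even $n\ge4$ and $d\ge2$, the two datasets in Proposition 4.2(1) have $F^*\ge1$. The rescaled map is therefore $\varepsilon$-accurate on them for large $R$, which is all that the argument needs when $\varepsilon\le1/91$. Letting $\varepsilon\to0$ shows that $L_p(T)=\infty$ for all $h$ and $p$.

**Example 5.2 (Proposal 2).** On the line, put a fraction $m\in(0,1/2)$ of the points at $1$ and the rest at $0$. Let $o=m/(1-m)$. The root of (2.1) is $\min\{ho,m\}$, and $q(h)=o$ for all $0<h\le1-m$. When $o=b$, every location in $(0,m]$ solves Proposal 2, and the solution jumps as $o$ crosses $b$.

For the averaged scale, $V_b=\min\{m,\sqrt{bm(1-m)}\}$. Thus $T_a=0$ when $o\le1-2a$, and $T_a=m$ when $o\ge1-a$. The jump is spread over a window of width about $a/4$ in $m$.

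**Example 5.3 (High dimension).** For $d=10^6$, the bound of Basu et al. (2012) on $L_\infty$ of the projection median is about $798$. Theorem 3.3 gives ratio $1.01$ with $L_\infty\le3\sqrt{102}<31$ in every dimension.

## 6. Conclusion

We have determined, up to universal constants, how the sensitivity of an approximate geometric median depends on its accuracy and its breakdown point. The dimension plays no role once $d\ge2$. Near-optimal $k$-median clustering can also be made Lipschitz uniformly in $n$ and $d$.

The results have three limits. The constants are not optimized, and they do not improve on the pair of bounds $(4/\pi,4/\pi)$ for the planar projection median. For odd $n<1/\varepsilon$ we have not proved a matching lower bound. Finally, Theorem 4.4 is an existence result: its construction uses the optimal cost $\Lambda(X)$, and we claim neither an efficient implementation nor optimal exponents.

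## Appendix A. Proof of Proposition 4.3

Set $a=\varepsilon/200$. To compare datasets $X$ and $Y$, fix $p$ and put $\kappa=2\gamma^{-1/p}\|\Delta\|_p$, so that $\|\Delta\|_1\le\kappa$. Primes denote quantities computed from $Y$.

For $v\in\mathbb R^n$, let $\operatorname{low}(v)$ be the average of its $\lceil n/2\rceil$ smallest entries. Then $\operatorname{low}(v)\ge\min_iv_i$ and $|\operatorname{low}(v)-\operatorname{low}(v')|\le2\|v-v'\|_1$.

**The pilot estimate.** We use an averaged form of the majority-ball radii of Hsu and Sabato (2016). Sort the distances from a point $c$ to the data in increasing order. Let $\rho(c;X)$ be the average of those with ranks $j$ satisfying $n/2<j\le n-f$. There are at least $\gamma n/2$ such ranks.

The function $\rho$ is $1$-Lipschitz in $c$. Sorting does not increase $\ell_p$ distances, so Hölder's inequality gives $|\rho(c;X)-\rho(c;Y)|\le\kappa$. The closed ball of radius $\rho(c;X)$ about $c$ contains more than half of the points. Any two such balls meet, so
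$$|c-\tilde c|\le\rho(c;X)+\rho(\tilde c;X).\tag{A.1}$$

Let $\rho_i=\rho(x_i;X)$, $s=\operatorname{low}((\rho_i)_i)$ and $w_i=(3s-\rho_i)_+$. Let $c_0$ be a data point with the least $\rho_i$, so that $\rho(c_0;X)\le s$. More than half of the points lie within $s$ of $c_0$. These have $\rho_i\le2s$, and hence $w_i\ge s$. The average weight therefore satisfies $\bar w\ge s/2$.

If $s>0$, set $\omega_i=w_i/\bar w$. If $s=0$, more than half of the points equal $c_0$. In that case let $\omega$ be constant on them and zero elsewhere, with average $1$. Define
$$Z=\frac1n\sum_i\omega_ix_i .$$
In both cases $0\le\omega_i\le6$, and more than half of the $\omega_i$ are positive. By (A.1), $|x_i-c_0|\le4s$ whenever $\omega_i>0$. Hence
$$|Z-c_0|\le4s,\qquad |x_i-Z|\le8s\quad\text{whenever }\omega_i>0.\tag{A.2}$$

**Sensitivity of the pilot.** From $|\rho_i-\rho_i'|\le\kappa+|\Delta_i|$ we get $|s-s'|\le4\kappa$ and $\|w-w'\|_1\le14\kappa$. By (A.1) for $Y$, we have $|c_0-c_0'|\le s+s'+\kappa$. Assume without loss of generality that $s\le s'$.

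If $s'\le4\kappa$, then (A.2) gives $|Z-Z'|\le41\kappa$. Otherwise $s>0$, and $|y_i-Z|\le11s'$ whenever $w_i'>0$. Average the identity
$$w_i'(y_i-Z)-w_i(x_i-Z)=\min\{w_i,w_i'\}\Delta_i+(w_i'-w_i)_+(y_i-Z)-(w_i-w_i')_+(x_i-Z).$$
The left side averages to $\bar w'(Z'-Z)$. The average of the right side has length at most $3s'\kappa+11s'\cdot14\kappa$. Since $\bar w'\ge s'/2$, in either case
$$|Z-Z'|\le314\kappa.\tag{A.3}$$

**The estimator.** For $A\subseteq\{1,\dots,n\}$, let $(X-x_j)_A$ have entries $x_i-x_j$ on $A$ and zero elsewhere. Define
$$\sigma_j=\min_{|A|\ge n/2}\mathcal N\big((X-x_j)_A\big),\qquad R=\operatorname{low}\big((\sigma_j+32|x_j-Z|)_j\big)+32s .$$
Let $\widehat T$ be the projection of $T_a$ onto the closed ball with center $Z$ and radius $R$. It is symmetric and similarity equivariant, and it does not depend on $p$.

**Sensitivity.** Setting entries to zero does not increase $\mathcal N$. Hence $|\sigma_j-\sigma_j'|\le\mathcal N(\Delta)+a^{-1/2}|\Delta_j|$. By (3.2) and (A.3), $|R-R'|\le C(\mathcal N(\Delta)+\kappa)$. Since $\widehat T=Z+\psi_R(T_a-Z)$, with $\psi_0=0$, inequality (3.1) gives
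$$|\widehat T-\widehat T'|\le|T_a-T_a'|+2|Z-Z'|+|R-R'|\le C(\mathcal N(\Delta)+\kappa).$$
The bound on $L_p$ follows from (3.2) and $\Psi_p(a,n)\le200\Psi_p(\varepsilon,n)$.

**Outliers.** Suppose that $n-f$ points have length at most $M$, and call them good. Each good point has $\rho_j\le2M$, so $s\le2M$. Some good point has $\omega_i>0$, so $|Z|\le17M$ by (A.2). Taking $A$ to be the good set gives $\sigma_j\le2M/\sqrt a$ for every good $j$. Thus $|\widehat T|\le|Z|+R\le CM/\sqrt\varepsilon$. Translation equivariance handles balls with other centers.

**Accuracy.** We may assume $D=|T_a-Z|>R$. Let $\theta_t=Z+t(T_a-Z)/D$ and $\phi(t)=F(\theta_t;X)$. We show that $\phi'(t)\ge-56a$ for almost every $t>R$.

If $|x_i-Z|<t$, the angle between $\theta_t-x_i$ and $T_a-Z$ is acute, with sine at most $|x_i-Z|/t$. In all cases, therefore,
$$\frac{d}{dt}|\theta_t-x_i|\ge1-2\min\{1,|x_i-Z|^2/t^2\}.\tag{A.4}$$

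By the definition of $R$, there are a data point $c$ and a set $A$ with $|A|\ge n/2$ such that
$$\mathcal N((X-c)_A)+32|c-Z|+32s\le R<t .$$
Put $\eta_i=\min\{1,|x_i-c|/t\}$. Split $(X-c)_A/t=V'+V''$ optimally for $\mathcal N$. Since $\min\{1,(x+y)^2\}\le2x+2y^2$ for $x,y\ge0$,
$$\frac1n\sum_{i\in A}\eta_i^2\le2\|V'\|_1+2\|V''\|_2^2\le2a .$$
Let $B=\{i\notin A:\omega_i>0\}$ and $m=|B|/n$. By (A.2), $\eta_i=|x_i-c|/t\le1/4$ whenever $\omega_i>0$. With Jensen's inequality, this gives
$$E:=\frac1n\sum_{i\in A\cup B}\eta_i^2\le2a+\frac m{16},\qquad \frac{|Z-c|^2}{t^2}\le\frac1n\sum_i\omega_i\eta_i^2\le6E .$$
Consequently $\min\{1,|x_i-Z|^2/t^2\}\le2\eta_i^2+12E$. Use (A.4) on $A\cup B$, which has at least $(1/2+m)n$ elements, and use the bound $-1$ elsewhere. Then
$$\phi'(t)\ge2m-28E\ge-56a .$$

Integrating, $\phi(R)\le\phi(D)+56aD$. More than half of the points lie within $8s\le D/4$ of $Z$, so $\phi(D)\ge3D/8$. By Theorem 3.3,
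$$F(\widehat T;X)\le(1+150a)(1+2a)F^*(X)\le(1+\varepsilon)F^*(X).\qquad∎$$

## Appendix B. Proof of Theorem 4.4(1)

The construction samples points and enumerates tuples, as in Kumar et al. (2010). It samples according to the radii of Mettu and Plaxton (2003), and it selects a candidate by a polynomial analogue of the exponential mechanism (McSherry and Talwar, 2007). Notation in this appendix is local. Set
$$b=\frac\varepsilon5,\quad a=\frac b{84},\quad t=\lceil a^{-2}\rceil,\quad \alpha=\frac a{50k^2},\quad s=\Big\lceil\frac{4kt}\alpha\Big\rceil,\quad M=\lceil kt\log s\rceil .$$

We first need a sampling bound for $T_a$. Sample size $O(a^{-2})$ is known to suffice for other median estimators (Cohen et al., 2016). Here it follows from the replace-one argument of Bousquet and Elisseeff (2002).

**Lemma B.1.** *Let $\xi=(\xi_1,\dots,\xi_t)$ be independent uniform draws from a dataset $P$. Then $\mathbb EF(T_a(\xi);P)\le(1+12a)F^*(P)$.*

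*Proof.* Form $\xi'$ by replacing $\xi_1$ with an independent copy $\xi_1'$. Theorem 3.3 gives
$$\mathbb EF(T_a(\xi);P)=\mathbb E|\xi_1-T_a(\xi')|\le\mathbb E|\xi_1-T_a(\xi)|+\frac5{at}\mathbb E|\xi_1-\xi_1'| .$$
By symmetry of $T_a$, the first term is $\mathbb EF(T_a(\xi);\xi)\le(1+2a)F^*(P)$. The second is at most $10F^*(P)/(at)\le10aF^*(P)$. ∎

**Construction.** Write $\Lambda=\Lambda(X)$. If $\Lambda=0$, output $X$. Otherwise define $r_i$ by
$$\frac1n\sum_l(r_i-|x_l-x_i|)_+=\Lambda,\tag{B.1}$$
and let $\bar r$ be the average of the $r_i$. Note that $r_i\ge\Lambda$.

1. Draw $s$ indices independently, choosing $i$ with probability $r_i/(n\bar r)$.
2. A *candidate* is a list of $k$ tuples, each consisting of $t$ positions in the sample. There are $s^{kt}\le e^M$ candidates. For the $j$th tuple, let $z_j$ be the value of $T_a$ on its points, and let $\rho_j$ be the average of their radii. Set
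$$D_{ij}=|x_i-z_j|+\frac ak\rho_j,\quad D_i=\min_jD_{ij},\quad Q=\frac1{n\Lambda}\sum_iD_i,\quad w=\Big(\frac{(1+2b-Q)_+}b\Big)^M .$$
3. Let $W$ be the sum of $w$ over all candidates. Select each candidate with probability $w/(1+W)$. With the remaining probability, return to step 1.
4. Independently for each $i$, set $c_i=z_j$ with probability $P_{ij}$ proportional to $v_{ij}=((1+b)D_i-D_{ij})_+$.

Every candidate has $Q\ge1$. Every output has cost at most $(1+b)(1+2b)\Lambda\le(1+\varepsilon)\Lambda$.

**Each round succeeds with probability at least $1/4$.** Choose at most $k$ centers $m_j$ that minimize the cost plus $a\Lambda/k$ per center. Assign each point to a nearest center. Let cluster $K_j$ have size $n\pi_j$ and contribute $\Lambda_j$ to the cost. Comparing with an optimal clustering, and with the deletion of one center, gives
$$\sum_j\Lambda_j\le(1+a)\Lambda\le2\Lambda,\qquad \pi_j|m_j-m_l|\ge a\Lambda/k\quad(l\ne j).\tag{B.2}$$

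Let $i\in K_j$. Restricting (B.1) to $K_j$ gives $r_i\le|x_i-m_j|+(\Lambda+\Lambda_j)/\pi_j$. Averaging over $i$ gives $\bar r\le(k+4)\Lambda\le5k\Lambda$.

We claim also that $r_i\ge a\Lambda/(10k\pi_j)$. By (B.1), a fraction $\nu\ge\Lambda/r_i$ of the points lies within $r_i$ of $x_i$. If $\nu\le2\pi_j$, the claim follows. Otherwise, a fraction at least $\Lambda/(2r_i)$ of all points lies in this ball and outside $K_j$. By (B.2), one of them is within $4r_i$ of its center $m_l$. Then $|x_i-m_j|\le|x_i-m_l|\le5r_i$, so $|m_j-m_l|\le10r_i$. The claim now follows from (B.2).

Each $i\in K_j$ is thus drawn with probability at least $\alpha/|K_j|$. We may therefore give each draw a type, so that type $j$ has probability $\alpha$ and a draw of type $j$ is uniform on $K_j$. In an infinite sequence of draws, take the first $t$ of each type as tuples. Repeat a tuple if there are fewer than $k$ clusters.

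The last position used has expectation at most $kt/\alpha\le s/4$. By Lemma B.1, the resulting list satisfies
$$\mathbb EQ\le(1+12a)(1+a)+\frac{a\bar r}{k\Lambda}\le1+21a .$$
Apply Markov's inequality to the last position and to $Q-1$. With probability at least $1/2$, the list is a candidate and has $Q\le1+b$. In that event $W\ge1$, and step 3 succeeds with probability at least $1/2$.

**Derivatives along a segment.** Let $\delta=\|\Delta\|_1$, and move along $X+\tau\Delta$ for $0\le\tau\le1$. The function $\Lambda$ is $1$-Lipschitz for $\|\cdot\|_1$. If it vanishes somewhere on the segment, then $\Lambda(X)+\Lambda(Y)\le\delta$, and any outputs at $X$ and $Y$ are within $3\delta$ of each other.

Assume now that $\Lambda>0$ on the segment. All quantities above are then Lipschitz in $\tau$. Dots denote derivatives, and the bounds below hold almost everywhere. We use two elementary facts. A nonnegative function has derivative zero almost everywhere on its zero set. Also, if probabilities $p_j$ are proportional to weights $v_j$, then
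$$\sum_j|\dot p_j|\le2\sum_j|\dot v_j|\Big/\sum_jv_j.\tag{B.3}$$

The left side of (B.1) is convex in the radius and vanishes at $0$. Its one-sided slopes at $r_i$ are therefore at least $\Lambda/r_i$. A change of radius at rate $|\Delta_i|$ absorbs the motion of $x_i$. The motion of the points $x_l$ and the change in $\Lambda$ each contribute at rate at most $\delta$. Hence
$$|\dot r_i|\le|\Delta_i|+2\delta r_i/\Lambda.\tag{B.4}$$

For a fixed sample $(i_1,\dots,i_s)$, put
$$G=\frac\delta\Lambda+\sum_{l=1}^s\frac{|\Delta_{i_l}|}{r_{i_l}},\qquad \Gamma=\frac{7k}{a^2}G .$$
Under the law of step 1, $\mathbb EG=\delta/\Lambda+s\delta/\bar r\le(s+1)\delta/\Lambda$. Theorem 3.3 gives $|\dot z_j|\le5G\rho_j/a$, and (B.4) gives $|\dot\rho_j|\le2G\rho_j$. Since $\rho_j\le kD_{ij}/a$,
$$|\dot z_j|\le\Gamma D_{ij},\qquad |\dot D_{ij}|\le|\Delta_i|+\Gamma D_{ij},\qquad |\dot D_i|\le|\Delta_i|+\Gamma D_i.\tag{B.5}$$
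If $w>0$, then $Q\le2$, and so $|\dot Q|\le3\delta/\Lambda+2\Gamma\le3\Gamma$.

**Selection.** Let $\lambda$ be the probability that one round produces a given sample and selects a given candidate. We have shown that $\sum\lambda\ge1/4$. By (B.3) and (B.4), the derivative of the law of the sample has total mass at most $6s\delta/\Lambda$ in absolute value. For a fixed sample, Hölder's inequality over the at most $e^M$ candidates gives
$$\sum|\dot w|\le\frac{3M\Gamma}b\sum w^{1-1/M}\le\frac{3eM\Gamma}b(1+W).$$
Applying (B.3) again,
$$\sum|\dot\lambda|\le\frac{6s\delta}\Lambda+\frac{6eM}b\,\mathbb E\Gamma.\tag{B.6}$$

**Assignment.** Let $\varphi:(\mathbb R^d)^n\to\mathbb R$ be $1$-Lipschitz for $\|\cdot\|_1$. Fix a sample and a candidate with $w>0$, and let $\Phi$ be the expectation of $\varphi(\mathbf c)$ over step 4.

We have $\sum_jv_{ij}\ge bD_i$. If $v_{ij}>0$, then $D_{ij}\le2D_i$, and (B.5) gives $|\dot v_{ij}|\le4(|\Delta_i|+\Gamma D_i)$. By (B.3),
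$$\sum_j|\dot P_{ij}|\le\frac{8k(|\Delta_i|+\Gamma D_i)}{bD_i}.$$
Since $\sum_j\dot P_{ij}=0$, when differentiating the law of $c_i$ we may subtract the value of $\varphi$ with $c_i$ replaced by $x_i$. That replacement changes $\varphi$ by at most $2D_i/n$. Adding the motion of the centers,
$$|\dot\Phi|\le\frac1n\sum_{i,j}\big(P_{ij}|\dot z_j|+2D_i|\dot P_{ij}|\big)\le\frac{Ck}b\,\Gamma\Lambda.\tag{B.7}$$

**Combining the bounds.** We have $\mathbb E\varphi(\mathbf c)=\sum\lambda\Phi/\sum\lambda$. Every output is within $2\Lambda$ of the data, so $|\Phi-\mathbb E\varphi(\mathbf c)|\le4\Lambda$ whenever $\lambda>0$. By (B.6) and (B.7),
$$\Big|\frac d{d\tau}\mathbb E\varphi(\mathbf c)\Big|\le4\sum\lambda|\dot\Phi|+16\Lambda\sum|\dot\lambda|\le\frac{CMks}{a^3}\,\delta\le Ck^5\varepsilon^{-8}\log(2k/\varepsilon)\,\delta .$$
Integrate over $\tau$ and take the supremum over $\varphi$. Kantorovich–Rubinstein duality gives the bound on $\mathsf W$. ∎

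## References

- Al'brecht, P. V. (1994). Orders of moduli of continuity of operators of almost best approximation. *Mat. Sbornik* 185.
- Basu, R., Bhattacharya, B. B. and Talukdar, T. (2012). The projection median of a set of points in $\mathbb R^d$. *Discrete Comput. Geom.* 47.
- Bayraktar, E. and Lai, L. (2019). On the adversarial robustness of multivariate robust estimation. arXiv preprint.
- Bereg, S., Bhattacharya, B., Kirkpatrick, D. and Segal, M. (2006). Competitive algorithms for maintaining a mobile center. *Mobile Netw. Appl.* 11.
- Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *JMLR* 2.
- Chakraborty, A., Luo, Y. and Barber, R. F. (2026). Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701.
- Cohen, M. B., Lee, Y. T., Miller, G., Pachocki, J. and Sidford, A. (2016). Geometric median in nearly linear time. *STOC*.
- Durocher, S. and Kirkpatrick, D. (2009). The projection median of a set of points. *Comput. Geom.* 42.
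- Gravin, N. and Jia, J. (2025). Approximation guarantees of median mechanism in $\mathbb R^d$. *STOC*.
- Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. *JMLR* 17.
- Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35.
- Iverson, V., Kamath, G., Mouzakis, A. and Smith, A. (2026). Robust statistical estimators with bounded empirical sensitivity. arXiv:2605.21860.
- Kovalev, L. V. (2022). Lipschitz clustering in metric spaces. *J. Geom. Anal.* 32.
- Kumabe, S. and Yoshida, Y. (2023). Lipschitz continuous algorithms for graph problems. *FOCS*.
- Kumar, A., Sabharwal, Y. and Sen, S. (2010). Linear-time approximation schemes for clustering problems in any dimensions. *J. ACM* 57.
- Lopuhaä, H. P. and Rousseeuw, P. J. (1991). Breakdown points of affine equivariant estimators of multivariate location and covariance matrices. *Ann. Statist.* 19.
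- McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.
- Mettu, R. R. and Plaxton, C. G. (2003). The online median problem. *SIAM J. Comput.* 32.
- Minsker, S. (2015). Geometric median and robust estimation in Banach spaces. *Bernoulli* 21.
- Pillutla, K., Kakade, S. M. and Harchaoui, Z. (2022). Robust aggregation for federated learning. *IEEE Trans. Signal Process.* 70.
- Pittas, T. and Pensia, A. (2024). Optimal robust estimation under local and global corruptions: stronger adversary and smaller error. arXiv:2410.17230.
- Yoshida, Y. and Ito, S. (2022). Average sensitivity of Euclidean $k$-clustering. *NeurIPS*.
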